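# How Many Variables Can Be Important in Every Regression Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

VIF regression is designed to retain the $\lambda$-important variables, whose squared $t$-ratio exceeds $\lambda$ whichever other variables are in the model. We determine exactly how many such variables a data set with $n$ observations can contain. The maximum is about $n-\lambda$, but it falls to $4\lambda n/(\lambda+1)^2+O(1)$ if each coefficient must also keep its sign. The cause is a Bessel inequality that holds under arbitrary collinearity: partial correlations, averaged over all submodels, have sum of squares at most 4. The inequality extends, with the same sharp constant, to variables that are significant with one sign in only a majority of submodels. Without any sign condition, we bound the count by the variance inflation factors, with a constant that is sharp as these factors tend to one.

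KEY WORDS: Bessel inequality; extreme bounds analysis; partial correlation; sign reversal; variance inflation factor.

## 1 INTRODUCTION

A predictor is often trusted because its coefficient survives every change in the control variables. The same standard appears in the theory of fast variable selection. Lin, Foster, and Ungar (2011) observed that "true variables" are hard to define under strong collinearity. They therefore stated their guarantee for VIF regression in terms of the variables that are significant in every model. We ask how large this set can be.

Let $\mathbf y,\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ be centered, with $\|\mathbf y\|=1$. For a model $M\subset[p]=\{1,\dots,p\}$, let $\mathbf P_M^\perp$ project onto the orthogonal complement of $\{\mathbf x_i:i\in M\}$. For $j\notin M$ put

$$
r_{j|M}=\frac{\langle \mathbf P_M^\perp\mathbf x_j,\mathbf P_M^\perp\mathbf y\rangle}{\|\mathbf P_M^\perp\mathbf x_j\|\,\|\mathbf P_M^\perp\mathbf y\|},
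\qquad
t_{j|M}=\sqrt{(n-|M|-1)_+}\;r_{j|M},
\tag{1}
$$

with $r_{j|M}=0$ if either residual vanishes. This is the corrected $t$-ratio of VIF regression, with the variance inflation factor computed from all $n$ rows.

Variable $j$ is *$\lambda$-important* if $t_{j|M}^2>\lambda$ for every $M\not\ni j$. This is the definition of Lin et al. (2011, sec. 5), with their factor $1+\eta$ absorbed into $\lambda$. We call the variable *$\lambda$-stable* if, in addition, all its $t$-ratios have the same sign. Both properties survive the deletion of other candidates. Our upper bounds on the two counts use only models made of the variables being counted, so they remain meaningful when $p\gg n$.

Orthogonal predictors allow fewer than $n/\lambda$ important variables. We show that collinearity can raise this number to almost $n$. When signs must be stable, however, it can raise it by a factor of only about four. Table 1 gives examples.

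*Table 1. Largest possible counts for $n=1{,}000$. The last two columns follow from Theorem 2.*

| $\lambda$ | important, orthogonal design | stable, any design | important, any design |
|---|---|---|---|
| 4 | 249 | 638 | 995 |
| 12 | 83 | 282 | 987 |
| 24 | 41 | 151 | 975 |

### 1.1 Related Work

Significance with a constant sign is the criterion of extreme bounds analysis (Leamer 1983; Levine and Renelt 1992). Later work relaxed it by examining the distribution of estimates across models (Sala-i-Martin 1997; Simonsohn, Simmons, and Nelson 2020). Conditions for a sign reversal were studied by Knaeble and Dutter (2017) and Hu and Yang (2026). These papers concern given coefficients. To our knowledge, the number of variables that can pass such a check simultaneously has not been determined.

The closest results are the "piranha theorems" of Tosh et al. (2022), which limit the number of large effects on one outcome. Their Theorem 3 states that $\sum_j r_{j|\emptyset}^2$ is at most the largest eigenvalue of the predictors' correlation matrix. Their other worst-case bounds also depend on the strength of the dependence among the predictors, and so leave room for many large effects in collinear designs. We show that averaging over control sets replaces the eigenvalue, which can be as large as $p$, by the constant 4.

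A second known constraint is the factorization of $1-R^2$ into terms $1-r_{j|M}^2$ along an ordering of the predictors. It underlies Theil's (1987) version of the averaging over orderings proposed by Kruskal (1987). It allows at most $(n/\lambda)\log\{1/(1-R^2)\}$ important variables, a bound that diverges as the fit improves.

Partial correlations that stay away from zero under all conditioning sets also appear as faithfulness assumptions (Bühlmann, Kalisch, and Maathuis 2010; Uhler et al. 2013). In graphical models, degree bounds in terms of the smallest edge strength are known under walk-summability (Kelner et al. 2020). Our main inequality assumes nothing about the design.

### 1.2 Our Approach

The proof has two components:

- *An inner product representation.* Up to an alternating sign, $r_{j|M}$ is the inner product of a vector that depends only on $M$ and a vector that depends only on $M\cup\{j\}$. The alternating signs define anticommuting operators, whose sums have small norm. These operators are due to Jordan and Wigner (1928). They also drive Huang's (2019) proof of the sensitivity conjecture, which Karasev (2019) expressed in exterior algebra.

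- *Truncation at no cost.* A bound on averages does not control majorities, since a few large values can cancel many moderate ones. However, $|r_{j|M}|$ is determined by the residual sums of squares of the two models. We use this fact to truncate the partial correlations at any level without changing the constant.

Section 2 constructs the extremal designs, and Section 3 proves the Bessel inequality. The exact counts follow in Section 4. Section 5 replaces the sign condition by a bound on variance inflation, and Section 6 turns the inequality into a one-pass screening algorithm.

## 2 TWO EXTREMAL DESIGNS

### 2.1 Notation

Write $M+j$ for $M\cup\{j\}$ and $M-j$ for $M\setminus\{j\}$. Let $s_M=\|\mathbf P_M^\perp\mathbf y\|^2$, so that

$$
s_{M+j}=s_M(1-r_{j|M}^2).\tag{2}
$$

Let $R^2=1-s_{[p]}$ be the coefficient of determination of the full model, and set

$$
\kappa=\sqrt{1-R^2},\qquad C_R=4\,\frac{1-\kappa}{1+\kappa}\le 4 .
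$$

The variance inflation factor of variable $j$ is $\mathrm{VIF}_j=\|\mathbf x_j\|^2/\|\mathbf P^\perp_{[p]-j}\mathbf x_j\|^2$. We also use the signs

$$
\epsilon(j,M)=(-1)^{|\{i\in M:\ i<j\}|}.
$$

Partial correlations depend only on the Gram matrix of the predictors and the response. Any positive definite Gram matrix of order $k+1$ is realized by centered vectors in $\mathbb R^n$ once $n\ge k+2$.

### 2.2 A Design With Constant Signs

**Proposition 1.** *Let $w_1,\dots,w_k>0$ have sum $W<1$. Put $a=(1-W)/2$ and $w_M=\sum_{i\in M}w_i$. There are linearly independent $\mathbf x_1,\dots,\mathbf x_k,\mathbf y$ such that $C_R=4W$, $\mathrm{VIF}_j\le 1+w_j/a$, every $r_{j|M}$ is positive, and*

$$
r_{j|M}^2=\frac{w_j}{(a+w_M+w_j)(1-a-w_M)}\ \ge\ \frac{4w_j}{(1+w_j)^2}.\tag{3}
$$

*Proof.* Give the predictors the Gram matrix $\mathbf G=\mathrm{diag}(1/w_j)+\mathbf 1\mathbf 1'/a$, and let $\langle\mathbf x_j,\mathbf y\rangle=c=\{a(1-a)\}^{-1/2}$ for all $j$. The normal equations of model $M$ are solved by $\beta_j=caw_j/(a+w_M)>0$. Hence

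$$
s_M=1-c\sum_{j\in M}\beta_j=\frac{a(1-a-w_M)}{(1-a)(a+w_M)}.
$$

For $M=[k]$ this Schur complement equals $a^2/(1-a)^2>0$, so the full Gram matrix is positive definite. It also follows that $\kappa=a/(1-a)$ and $C_R=4(1-2a)=4W$.

Each $r_{j|M}$ has the sign of the coefficient of $\mathbf x_j$ in model $M+j$, and (2) gives its square. The two factors in the denominator of (3) sum to $1+w_j$, which gives the inequality. Finally, $(\mathbf G^{-1})_{jj}\le w_j$, so $\mathrm{VIF}_j=\mathbf G_{jj}(\mathbf G^{-1})_{jj}\le1+w_j/a$. □

With equal weights this is an equicorrelated design with equal coefficients. Letting $W\uparrow1$ then gives

$$
r_{j|M}^2\longrightarrow\frac{k}{(m+1)(k-m)},\qquad m=|M|.\tag{4}
$$

### 2.3 A Design With Constant Magnitudes

The next design rests on a classical identity for the Szegő kernel (see Agler and McCarthy 2002).

**Proposition 2.** *Let $0<z_1<\dots<z_k<1$. There are linearly independent $\mathbf x_1,\dots,\mathbf x_k,\mathbf y$ such that*

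$$
r_{j|M}=\epsilon(j,M)\sqrt{1-z_j^2}
\qquad\text{and}\qquad
\mathrm{VIF}_j\le\prod_{i\ne j}|z_i-z_j|^{-2}.
$$

*Proof.* The sequences $(1,z,z^2,\dots)$, $0\le z<1$, are linearly independent and have inner products $\Gamma(a,b)=1/(1-ab)$. Let $\mathbf x_j$ correspond to $z_j$, and $\mathbf y$ to $z=0$. Direct calculation gives

$$
\Gamma(a,b)-\frac{\Gamma(a,z)\Gamma(z,b)}{\Gamma(z,z)}
=\frac{z-a}{1-za}\cdot\frac{z-b}{1-zb}\cdot\Gamma(a,b).
$$

By induction, the residual inner products given $M$ are $B_M(a)B_M(b)\Gamma(a,b)$, where $B_M(a)=\prod_{i\in M}(z_i-a)/(1-z_ia)$. Now $B_M(0)>0$, while $B_M(z_j)$ has sign $\epsilon(j,M)$. This gives the partial correlations. The second claim follows from $\mathrm{VIF}_j=B_{[k]-j}(z_j)^{-2}$. □

Thus arbitrarily many predictors can have partial correlation near $\pm1$ in every model. All but the first are positive in exactly half of the models. We next show that such a balance is forced.

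## 3 AVERAGING OVER MODELS

### 3.1 A Signed Sum Over Subsets

The following is the standard norm bound for anticommuting operators.

**Proposition 3.** *Let $u_M,v_M$, for $M\subset[p]$, be vectors in a real Hilbert space. Then*

$$
\sum_{j=1}^p\Big(\sum_{M\not\ni j}\epsilon(j,M)\langle u_{M+j},v_M\rangle\Big)^2
\le\Big(\sum_M\|u_M\|^2\Big)\Big(\sum_M\|v_M\|^2\Big).
$$

*Proof.* On families $u=(u_M)$, define $(D_ju)_M=\epsilon(j,M)u_{M+j}$ if $j\notin M$, and zero otherwise. The adjoint is $(D_j^*u)_M=\epsilon(j,M)u_{M-j}$ if $j\in M$, and zero otherwise. Hence $D_jD_j^*+D_j^*D_j=I$.

For $i\ne j$, the coordinates $(D_iD_j^*u)_M$ and $(D_j^*D_iu)_M$ vanish unless $j\in M$ and $i\notin M$. In that case they equal $u_{M+i-j}$ times, respectively,

$$
\epsilon(i,M)\,\epsilon(j,M+i)\qquad\text{and}\qquad\epsilon(j,M)\,\epsilon(i,M-j).
$$

These signs are opposite, because exactly one of $i<j$ and $j<i$ holds.

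Therefore $D=\sum_ja_jD_j$ satisfies $DD^*+D^*D=\|a\|^2I$ for every $a\in\mathbb R^p$. It follows that $\langle Du,v\rangle\le\|a\|\,\|u\|\,\|v\|$. Take $a_j=\langle D_ju,v\rangle$. □

### 3.2 Truncated Partial Correlations as Inner Products

Put $\phi_1(r)=r$. For $0<\tau<1$ put

$$
\phi_\tau(r)=
\begin{cases}
\tau\,\mathrm{sign}(r), & |r|\ge\tau,\\[4pt]
\tau r\,\Big\{1-\dfrac{(1-\tau^2)^2}{1-r^2}\Big\}^{-1/2}, & |r|<\tau.
\end{cases}
$$

The expression in braces is at least $\tau^2$, and it tends to $\tau^2$ as $|r|\uparrow\tau$. So for every $\tau\in(0,1]$, the function $\phi_\tau$ is continuous on $[-1,1]$ and

$$
|\phi_\tau|\le\tau,\qquad \phi_\tau(r)=\tau\,\mathrm{sign}(r)\ \text{ for }|r|\ge\tau.\tag{5}
$$

**Proposition 4.** *Suppose that $\mathbf x_1,\dots,\mathbf x_p,\mathbf y$ are linearly independent and $R>0$. For each $\tau\in(0,1]$ there are vectors $u_M,v_M$ such that $\epsilon(j,M)\langle u_{M+j},v_M\rangle=\phi_\tau(r_{j|M})$ for all $j\notin M$, and*

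$$
\|u_M\|^2=\frac{1-s_M}{R^2}\le1,\qquad\|v_M\|^2=1-\frac{\kappa^2}{s_M}\le1.\tag{6}
$$

*Proof.* First let $\tau=1$. We work in the exterior algebra, with the inner product given by Gram determinants. Let $\omega_M$ be the wedge product of $\{\mathbf x_i:i\in M\}$ in increasing order, scaled to unit length, with $\omega_\emptyset=1$. For any vectors $\mathbf a,\mathbf b$,

$$
\langle\mathbf a\wedge\omega_M,\mathbf b\wedge\omega_M\rangle=\langle\mathbf P_M^\perp\mathbf a,\mathbf P_M^\perp\mathbf b\rangle,
\qquad
\omega_{M+j}=\epsilon(j,M)\frac{\mathbf x_j\wedge\omega_M}{\|\mathbf P_M^\perp\mathbf x_j\|}.\tag{7}
$$

Let $\hat{\mathbf y}$ be the fitted vector of the full model. Then $\|\hat{\mathbf y}\|=R$ and $\|\mathbf P_M^\perp\hat{\mathbf y}\|^2=s_M-\kappa^2$. Set

$$
v_M^0=\frac{\hat{\mathbf y}\wedge\omega_M}{\sqrt{s_M}}.
$$

By (7), this vector has the norm required in (6). Since $\mathbf y-\hat{\mathbf y}$ is orthogonal to every predictor, (7) also gives $\epsilon(j,M)\langle\omega_{M+j},v_M^0\rangle=r_{j|M}$.

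All the $v_M^0$ lie in the subspace of elements of the form $\hat{\mathbf y}\wedge\omega$. Let $u_M^0$ be the projection of $\omega_M$ onto this subspace. The projection does not change the inner products just computed. Expanding $\omega_M$ in wedge products of an orthonormal basis that contains $\hat{\mathbf y}/R$ gives

$$
\|u_M^0\|^2=1-\frac{\|\hat{\mathbf y}\wedge\omega_M\|^2}{R^2}=1-\frac{s_M-\kappa^2}{R^2}=\frac{1-s_M}{R^2}.
$$

Now let $\tau<1$, and consider the kernel

$$
\Psi(a,b)=\tau\{1-(1-\tau^2)e^{-|a-b|}\}^{-1/2},\qquad a,b\in\mathbb R .
$$

By the binomial series, $\Psi$ is a nonnegative combination of the covariance kernels $e^{-l|a-b|}$, $l=0,1,\dots$. Also $\Psi(a,a)=1$. Hence $\Psi(a,b)=\langle\psi(a),\psi(b)\rangle$ for some unit vectors $\psi(a)$. Set

$$
u_M=u_M^0\otimes\psi(\log s_M),\qquad
v_M=v_M^0\otimes\psi\big(\log s_M+\log(1-\tau^2)\big).
$$

The norms are unchanged. With $r=r_{j|M}$, equation (2) gives

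$$
\epsilon(j,M)\langle u_{M+j},v_M\rangle=r\,\Psi\big(\log(1-r^2),\log(1-\tau^2)\big).
$$

If $|r|\ge\tau$, the exponential in $\Psi$ equals $(1-r^2)/(1-\tau^2)$, and the right side is $\tau r/|r|$. If $|r|<\tau$, the exponential equals $(1-\tau^2)/(1-r^2)$. In both cases we obtain $\phi_\tau(r)$. □

### 3.3 The Bessel Inequality

For each variable $j$, draw a random control set $M\subset[p]-j$. For $\tau\in(0,1]$ let

$$
q_j(\tau)=\max\{P(r_{j|M}\ge\tau),\ P(r_{j|M}\le-\tau)\}.
$$

The data are fixed, and only $M$ is random.

**Theorem 1.** *For every data set and every $\tau\in(0,1]$,*

$$
\sum_{j=1}^p\big(E\,r_{j|M}\big)^2\le C,\tag{8}
$$

$$
\tau^2\sum_{j=1}^p\big(2q_j(\tau)-1\big)_+^2\le C,\tag{9}
$$

*where*

1. *$C=C_R\le4$, if $M$ is uniform on all subsets of $[p]-j$;*
2. *$C=p^2/\{(m+1)(p-m)\}$, if $M$ is uniform on the subsets of size $m$;*
3. *$C=\pi^2$, if $M$ consists of the predecessors of $j$ in a uniformly random ordering.*

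*In (8) all three constants are best possible: the first for each $R\in(0,1)$, and the second for each $p$ and $m$. The first two are also best possible in (9).*

*Proof.* By (5), $|E\phi_\tau(r_{j|M})|\ge\tau(2q_j(\tau)-1)_+$. Both inequalities therefore follow once we show that

$$
\sum_j\{E\phi_\tau(r_{j|M})\}^2\le C\qquad\text{for all }\tau\in(0,1].\tag{10}
$$

If $R=0$, every partial correlation vanishes. So let $R>0$, and assume for now that the predictors and the response are linearly independent. Take the vectors of Proposition 4.

(1) Apply Proposition 3 to $2^{-p/2}u_M$ and $2^{-p/2}v_M$. Let $\bar s$ be the mean of $s_M$ over all $2^p$ models. By (6) and Jensen's inequality,

$$
\frac14\sum_j\{E\phi_\tau(r_{j|M})\}^2
\le\frac{(1-\bar s)(1-\kappa^2/\bar s)}{1-\kappa^2}
\le\frac{(1-\kappa)^2}{1-\kappa^2}=\frac{C_R}{4}.
$$

The second step uses $\bar s+\kappa^2/\bar s\ge2\kappa$.

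(2) Replace $u_M$ by zero unless $|M|=m+1$, and $v_M$ by zero unless $|M|=m$. Proposition 3 gives

$$
\binom{p-1}{m}^2\sum_j\{E\phi_\tau(r_{j|M})\}^2\le\binom p{m+1}\binom pm,
$$

which is (10).

(3) Here $|M|$ is uniform on $\{0,\dots,p-1\}$, and $M$ is uniform given its size. By part (2) and the triangle inequality, the square root of the left side of (10) is at most

$$
\sum_{l=1}^p\frac1{\sqrt{l(p+1-l)}}\le\int_0^{p+1}\frac{dx}{\sqrt{x(p+1-x)}}=\pi.\tag{11}
$$

The comparison with the integral holds because the integrand is convex.

To remove the independence assumption, enlarge the space by orthonormal vectors $\mathbf e_0,\dots,\mathbf e_p$ orthogonal to the data. Replace $\mathbf x_j$ by $\mathbf x_j+\delta\mathbf e_j$, and $\mathbf y$ by $(\mathbf y+\sqrt\delta\,\mathbf e_0)/\sqrt{1+\delta}$. The new partial correlation is

$$
\frac{\mathbf x_j'\mathbf Q\mathbf y}{\sqrt{(\mathbf x_j'\mathbf Q\mathbf x_j+\delta^2)(\mathbf y'\mathbf Q\mathbf y+\delta)}},
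\qquad
\mathbf Q=\mathbf I-\mathbf X_M(\mathbf X_M'\mathbf X_M+\delta^2\mathbf I)^{-1}\mathbf X_M'=\mathbf P_M^\perp+O(\delta^2).
$$

It tends to $r_{j|M}$ as $\delta\downarrow0$. This includes the case of a vanishing residual, where the numerator is $O(\delta^2)$ and the denominator is at least $\delta^{3/2}$. The new $R^2$ also converges to the old one. Since $\phi_\tau$ is continuous, (10) passes to the limit.

For sharpness, use Proposition 1 with $k=p$ and equal weights. In part (1), fix $W=C_R/4$ and let $p\to\infty$ in (3). In part (2), use (4). In both cases, taking $\tau$ to be the smallest relevant partial correlation gives $q_j(\tau)=1$ for all $j$, so (9) is sharp as well. In part (3), equation (4) shows that the left side of (8) approaches the square of the sum in (11). That sum tends to $\pi$ as $p\to\infty$. □

The square in (9) cannot be replaced by a smaller power, even with a larger constant. To see this, take part (2) with $p=2m$ and $\tau=1$, so that $C<4$. Let $\mathbf x_j=(\mathbf g_j,1)$ and $\mathbf y=(\mathbf 0,1)$, where the $\mathbf g_j$ are independent $N(\mathbf 0,\mathbf I_m)$ vectors.

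Almost surely $r_{j|M}=\mathrm{sign}(h_j\sum_ih_i)$, where $h$ spans the kernel of the matrix with columns $\mathbf g_i$, $i\in M+j$. This kernel is a uniformly random line, so the sign has mean $(2/\pi)\arcsin\{(m+1)^{-1/2}\}$. For some design, the average of $2q_j(1)-1$ over $j$ is therefore at least $2/(\pi\sqrt{m+1})$. By Jensen's inequality, $\sum_j(2q_j(1)-1)_+^\gamma\to\infty$ with $m$ whenever $1\le\gamma<2$.

### 3.4 Two Related Inequalities

Theorem 1 also controls the sampling variation of model-averaged test statistics.

**Corollary 1.** *Let $\bar{\mathbf v}_j$ be the mean of $\mathbf P_M^\perp\mathbf x_j/\|\mathbf P_M^\perp\mathbf x_j\|$ over all $M\subset[p]-j$, with $\mathbf 0/0=\mathbf 0$. Then $\sum_j\langle\bar{\mathbf v}_j,\mathbf z\rangle^2\le\|\mathbf z\|^2$ for every $\mathbf z$.*

*Proof.* Let $\|\mathbf z\|=1$. Apply part (1) of Theorem 1 to the response $\delta\mathbf z+\sqrt{1-\delta^2}\,\mathbf e$, where $\mathbf e$ is a new orthogonal unit vector. Then $E\,r_{j|M}=\delta\langle\bar{\mathbf v}_j,\mathbf z\rangle+O(\delta^3)$. Also $R\le\delta$, so $C_R\le\delta^2+O(\delta^4)$. Divide by $\delta^2$ and let $\delta\downarrow0$. □

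So when the errors have covariance $\sigma^2\mathbf I$ with $\sigma$ known, the $z$-statistics averaged over all models have covariance matrix at most $\mathbf I$, in every design.

There is also a version that treats all the variables symmetrically.

**Proposition 5.** *Take $d$ linearly independent vectors and $0\le m\le d-2$. Let $\mathbf C$ have zero diagonal, and let $\mathbf C_{ij}$ be the partial correlation of $i$ and $j$, averaged over all sets of $m$ other variables. Then every eigenvalue of $\mathbf C$ lies in $[-a,b]$, where $a=(d-1)/(d-1-m)$ and $b=(d-1)/(m+1)$.*

*Proof.* For each set of size $m$, the residual correlation matrix of the remaining variables is positive semidefinite. Padding these matrices with zeros and summing gives $\binom{d-1}{m}\mathbf I+\binom{d-2}{m}\mathbf C\succeq0$.

For each set of size $m+2$, scale its inverse Gram matrix to have unit diagonal. The off-diagonal entries are the negatives of the partial correlations given the other $m$ members. Summing gives $\binom{d-1}{m+1}\mathbf I-\binom{d-2}{m}\mathbf C\succeq0$. □

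The diagonal of $(\mathbf C+a\mathbf I)(b\mathbf I-\mathbf C)\succeq0$ shows that each row of $\mathbf C$ has squared norm at most $ab$. With $d=p+1$, this gives a second proof of (8) for models of a fixed size.

## 4 THE NUMBER OF STABLE VARIABLES

We can now answer the question of Section 1. The maxima below range over all $p$ and all data sets with $n$ observations.

**Theorem 2.** *Let $\lambda\ge1$ and $n>\lambda+1$.*

1. *The largest possible number of $\lambda$-important variables is $\lceil n-\lambda\rceil-1$.*
2. *A data set with $k\ge1$ variables that are $\lambda$-stable exists if and only if*
$$
k(n-l)>\lambda\,l\,(k+1-l)\qquad\text{for }l=1,\dots,k.\tag{12}
$$
3. *The largest such $k$ lies strictly between $k^*-2$ and $k^*$, where*
$$
k^*=\frac{4\lambda n}{(\lambda+1)^2}-\frac{2\lambda}{\lambda+1}.
$$

*Proof.* (1) Given $k$ important variables, test one of them against the other $k-1$. By (1), $n-k>\lambda$. Conversely, if $n-k>\lambda$, then $n\ge k+2$. Use Proposition 2 with all $z_j$ so small that $(n-k)(1-z_j^2)>\lambda$.

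(2) Suppose that $k$ variables are stable, and discard all other candidates. By part (1), $n>k$. For each $j$, the partial correlations given $l-1$ controls share a sign and exceed $\sqrt{\lambda/(n-l)}$ in magnitude. Part (2) of Theorem 1 gives

$$
\frac{k\lambda}{n-l}<\frac{k^2}{l(k+1-l)},
$$

which is (12).

Conversely, the case $l=k$ of (12) gives $n-k>\lambda$, and so $n\ge k+2$. Use Proposition 1 with equal weights. By (4) and (12), all $k$ variables are stable when $W$ is close enough to 1.

(3) Condition (12) says that the quadratic $F(l)=\lambda l^2-\{(\lambda+1)k+\lambda\}l+kn$ is positive at $l=1,\dots,k$. Its discriminant is

$$
\Delta=(\lambda+1)^2k(k-k^*)+\lambda^2 .
$$

If $1\le k\le k^*-1$, then $\Delta<0$ and (12) holds. It also holds for $k=1$, since $n>\lambda+1$. This proves the lower bound.

Now suppose that (12) holds with $k\ge k^*$. Then $\Delta\ge\lambda^2$, so the roots of $F$ are at least one unit apart. We have $F(0)>0$ and $F(k+1)=k(n-k-1)>0$, and $F$ attains its minimum in $(0,k+1/2]$. Both roots therefore lie in $(0,k+1)$. Hence $F(l)\le0$ for some integer $l\in[1,k]$, a contradiction. □

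The extremal design in part (2) is equicorrelated with equal coefficients. No other pattern of collinearity supports more stable variables.

The bound weakens gradually if some models are allowed to disagree. Taking $\tau^2=\lambda/(n-1)$ in (9) gives the following.

**Corollary 2.** *Let $0<\lambda<n-1$ and $q>1/2$. Call a variable robust if $t_{j|M}>\sqrt\lambda$ in at least a fraction $q$ of all models $M\not\ni j$, or $t_{j|M}<-\sqrt\lambda$ in at least that fraction. Every data set has at most*

$$
\frac{C_R\,(n-1)}{\lambda\,(2q-1)^2}
$$

*robust variables.*

The threshold $1/2$ is exact. At $q=1/2$, Proposition 2 supplies $\lceil n-\lambda\rceil-1$ such variables for any $\lambda\ge1$.

For an important variable, $2q_j(\tau)-1$ is the absolute mean of its sign over all models. Thus

$$
\sum_{j\ \lambda\text{-important}}\{E\,\mathrm{sign}(t_{j|M})\}^2\le\frac{4(n-1)}{\lambda}.
$$

Whenever there are many more than $n/\lambda$ important variables, almost all of them are significantly positive in about half of the models and significantly negative in the rest.

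## 5 VARIANCE INFLATION

We now drop the sign condition and ask how much collinearity a large set of important variables requires. Define

$$
L(V)=\inf_{\xi>0}\frac{\log V+2\xi}{\tanh(\xi/2)} .
$$

The choices $\xi=1.25$ and $\xi=1.8$ show that $L(2)<5.8$ and $L(10)<8.3$.

**Theorem 3.** *Consider designs with $k$ predictors in which $|r_{j|M}|\ge\tau>0$ for all $j\notin M$, and every variance inflation factor is at most $V$.*

1. *Every such design satisfies $k\tau^2\le L(V)$. In particular, a data set whose variance inflation factors are at most $V$ has at most $L(V)(n-1)/\lambda$ variables that are $\lambda$-important.*
2. *As $V\downarrow1$, $L(V)\to4$. For every $V>1$, there are such designs with $k\tau^2$ arbitrarily close to 4.*
3. *As $V\to\infty$, $L(V)\sim\log V$. For arbitrarily large $V$, there are such designs with $k\tau^2\ge(\log V)/7$.*

*Proof.* (1) The predictors are linearly independent, because no partial correlation vanishes. Scale them to unit length. Let $M$ contain each index independently with probability $\alpha\in(0,1)$, and put $H(\alpha)=E\,s_M$. Differentiating one coordinate at a time and using (2),

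$$
-H'(\alpha)=\sum_jE(s_{M-j}-s_{M+j})\ge\tau^2\sum_jE\,s_{M-j}\ge k\tau^2H(\alpha).\tag{13}
$$

We compare $H$ with the ridge objective

$$
J(t)=\min_{\boldsymbol\beta}\big\{\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\|\boldsymbol\beta\|^2/t\big\}=\mathbf y'(\mathbf I+t\mathbf X\mathbf X')^{-1}\mathbf y .
$$

The upper comparison is Maurey's sampling argument (Pisier 1981). For every $\boldsymbol\beta$,

$$
H(\alpha)\le E\Big\|\mathbf y-\frac1\alpha\sum_{j\in M}\beta_j\mathbf x_j\Big\|^2=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\frac{1-\alpha}{\alpha}\|\boldsymbol\beta\|^2 .
$$

For the lower comparison, let $\mathbf x_1^*,\dots,\mathbf x_k^*$ be the dual basis in the span of the predictors. Then $\|\mathbf x_j^*\|^2=\mathrm{VIF}_j\le V$. For any vector $\mathbf z$, the random vector

$$
\mathbf z_M=\mathbf z+\sum_j\Big(\frac{1\{j\notin M\}}{1-\alpha}-1\Big)\langle\mathbf z,\mathbf x_j\rangle\,\mathbf x_j^*
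$$

has mean $\mathbf z$ and is orthogonal to the predictors in $M$. Hence $s_M\ge2\langle\mathbf y,\mathbf z_M\rangle-\|\mathbf z_M\|^2$. Taking expectations,

$$
H(\alpha)\ge2\langle\mathbf y,\mathbf z\rangle-\|\mathbf z\|^2-\frac{V\alpha}{1-\alpha}\|\mathbf X'\mathbf z\|^2 .
$$

Optimizing over $\boldsymbol\beta$ and $\mathbf z$ gives

$$
J\Big(\frac{V\alpha}{1-\alpha}\Big)\le H(\alpha)\le J\Big(\frac{\alpha}{1-\alpha}\Big).\tag{14}
$$

Diagonalizing $\mathbf X\mathbf X'$ shows that $tJ(t)$ is nondecreasing. Given $\xi>0$, choose $\alpha$ with $\alpha/(1-\alpha)=e^{-\xi}$, so that $1-2\alpha=\tanh(\xi/2)$. Integrating (13) and applying (14),

$$
k\tau^2\tanh(\xi/2)\le\log\frac{H(\alpha)}{H(1-\alpha)}\le\log\frac{J(e^{-\xi})}{J(Ve^{\xi})}\le\log V+2\xi .
$$

This proves the bound. For the count, discard the unimportant variables, which cannot increase any variance inflation factor, and take $\tau^2=\lambda/(n-1)$.

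(2) We have $L(V)\ge4$ because $\tanh x\le x$. Letting $V\downarrow1$ and then $\xi\downarrow0$ gives the limit. For the designs, use Proposition 1 with $w_j=W/k$ and $W$ fixed close to 1. As $k\to\infty$, the variance inflation factors tend to 1, and (3) allows $k\tau^2\to4W$.

(3) Clearly $L(V)\ge\log V$, and $\xi=\log\log V$ gives the matching upper bound. For the designs, use Proposition 2 with $z_j=j/(2k)$ and $\tau^2=3/4$. Since $(k-1)!\ge(k/e)^{k-1}$,

$$
\prod_{i\ne j}|z_i-z_j|=\frac{(j-1)!\,(k-j)!}{(2k)^{k-1}}\ge\frac{(k-1)!}{(4k)^{k-1}}\ge(4e)^{-k}.
$$

We may therefore take $V=(4e)^{2k}$, and then $k\tau^2=3k/4\ge(\log V)/7$. □

An exactly orthogonal design has $k\tau^2\le1$. The optimal constant therefore jumps from 1 to 4 as soon as any variance inflation is permitted.

## 6 A ONE-PASS SCREEN

A method that retains every important variable may have to keep almost $n$ columns. The stable variables can be retained in one pass with a buffer of about $4n/\lambda$ columns. Algorithm 1 follows the fill-and-discard pattern of Misra and Gries (1982), using one random regression to decide what to discard.

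> **Algorithm 1.** Streamwise sign screening
>
> **Input:** centered $\mathbf y,\mathbf x_1,\dots,\mathbf x_p$; threshold $0<\lambda<n-1$; slack $\delta>0$.
>
> **Set:** $b=\lceil4(1+\delta)^2(n-1)/\lambda\rceil$ and $B=\emptyset$.
>
> **For** $i=1,\dots,p$:
>
> 1. Add $i$ to $B$, and record $\sigma_i=\mathrm{sign}\langle\mathbf x_i,\mathbf y\rangle$.
> 2. While $|B|=b$, perform a *round*. Draw $A\subset B$ uniformly, compute $t_{j|A-j}$ for all $j\in B$, and then delete every $j$ with $\sigma_jt_{j|A-j}\le\sqrt\lambda$.
>
> **Output:** $B$.

**Proposition 6.** *For every data set and every arrival order, Algorithm 1 stores at most $b$ predictors. It retains each variable that has $t_{j|M}^2>\lambda$, with a constant sign, in all models of size less than $b$. The expected number of rounds is at most $2(1+\delta)p/(\delta b)$.*

*Proof.* The first two claims follow from the description of the algorithm. In a round, $A-j$ is uniform on the subsets of $B-j$. Put $\tau^2=\lambda/(n-1)$, and compute $q_j(\tau)$ with $B$ as the candidate set. Variable $j$ survives with probability at most $q_j(\tau)\le\frac12+\frac12(2q_j(\tau)-1)_+$. By (9) and the Cauchy–Schwarz inequality,

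$$
\sum_{j\in B}(2q_j(\tau)-1)_+\le\frac{2\sqrt b}{\tau}\le\frac{b}{1+\delta}.
$$

Conditional on the past, each round thus deletes at least $b\delta/\{2(1+\delta)\}$ variables in expectation. At most $p$ variables are ever deleted. Summing over rounds gives the bound. □

By Theorem 2, the set that must be retained can have more than $k^*-2$ members. When $\lambda$ and $n/\lambda$ are large and $\delta$ is small, the buffer size is therefore optimal to first order.

## 7 DISCUSSION

Suppose that each of many small effects has a partial correlation of at least a given size in every model. The sum of the squared sizes is then limited by a budget. The budget is $R^2$ for orthogonal predictors. It is $-\log(1-R^2)$ for unrestricted predictors, by (2) and Proposition 2. When the signs must be constant, the exact budget is $4(1-\kappa)/(1+\kappa)$, which stays below 4 however collinear the predictors are and however good the fit is.

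These are algebraic facts about Gram matrices, so they apply to population covariances as well as to samples. No outcome can have more than $4/\tau^2$ predictors whose partial correlations keep their signs and stay above $\tau$ in magnitude under all adjustments for one another. As worst-case statements, the bounds are most informative for large effects or stringent thresholds.

We have not determined the best constant in Corollary 2 for a fixed $q$ strictly between $1/2$ and 1. Nor have we determined the best constant in Theorem 3 for a fixed $V>1$. Our examples with $k\tau^2$ of order $\log V$ have $\tau$ of order one, and the answer may be smaller as $\tau\to0$.
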